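\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Sr}{\mathscr{S}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gb}{\overline{\Gamma}{}^*_k}

\begin{document}
\title{Critical Edges and Component Decomposition\\ in Distributed Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the vanishing-error capacity region of distributed index coding depends on the side information graph. With one server, edges outside directed cycles are useless and the strongly connected components can be served separately. Sadeghi, Arbabjolfaei, and Kim showed with three messages that the first rule can fail with several servers. First, we find its replacement for any number $n$ of messages. If every two-message server has positive link capacity, then two graphs have the same capacity region if and only if they have the same stopping sets, that is, vertex sets in which every vertex has an in-neighbor. Whether an edge is critical can then be tested in linear time. With unit link capacities, this also holds for zero error. Next, we show that the two centralized rules hold for all graphs exactly when any two active servers are nested or disjoint, and that the worst-case loss from serving components separately is a factor $\Theta(\sqrt n)$. For linear codes on disjoint cliques, coding across components is dual to locally decodable coding. We also show that, with suitable link capacities, graphs with a single cycle already encode the almost entropic cone.
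\end{abstract}

\section{Introduction}\label{sec:intro}

Two reductions underlie the structure theory of centralized index coding \cite{BK}. An edge of the side information graph that lies on no directed cycle can be deleted, and time sharing among the strongly connected components is optimal \cite{TSG,AKs}. More generally, one asks which edges are \emph{critical}, in the sense that deleting them shrinks the capacity region. Necessary conditions and sufficient conditions were given in \cite{TSG,AKc}.

Index coding with several servers was introduced by Ong, Ho, and Lim \cite{OHL}. Sadeghi, Arbabjolfaei, and Kim \cite{SAK} formulated the general problem, with one server for each set of messages, and solved it for three messages. They found a critical edge on no cycle and proposed the study of the structural properties of this model. Later work improved the inner and outer bounds \cite{LOJ,LSAK} and found the sum-capacity of all four-message problems with equal link capacities \cite{LSAK}. The closest structural results that we know of are those of Thapa, Ong, Johnson, and Li \cite{TOJL}. For classes of two-server problems, they express the total broadcast rate through subproblems and identify noncritical edges.

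In this paper, we treat both reductions for arbitrary graphs and arbitrary, possibly nonlinear, codes. The error probability is required to vanish unless stated otherwise.

First, we determine exactly when two graphs have the same capacity region, provided that all two-message servers have positive link capacity (Theorem~\ref{thm:main}). This covers the unit link capacities of \cite{SAK,LSAK}, for which we also prove the result for zero error. It yields a necessary and sufficient condition for an edge to be critical, without computing any capacity region. For other link capacities, edges outside cycles can make achievability undecidable in graphs with only one cycle (Theorem~\ref{thm:onecycle}).

Next, we show that the three-message example of \cite{SAK} is the only obstruction to the two centralized reductions (Theorem~\ref{thm:laminar}). Over all graphs and link capacities, the largest loss from serving the components separately is a factor $\Theta(\sqrt n)$ (Theorem~\ref{thm:sqrt}). For linear codes on disjoint cliques, we identify the source of this loss by a duality with locally decodable codes (Theorem~\ref{thm:dual}). As a consequence, the loss can exceed every power of $\log n$ when each message is stored on only two servers.

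We write $[n]=\{1,\ldots,n\}$, let $N$ be the family of its nonempty subsets, and take logarithms to base $2$.

\section{System Model and Problem Setup}\label{sec:model}

The messages $X_j\in\{0,1\}^{t_j}$, $j\in[n]$, are independent and uniform. Receiver $j$ wants $X_j$ and knows $X(A_j)=(X_i: i\in A_j)$, where $j\notin A_j$. The graph $G$ has an edge $i\to j$ when $i\in A_j$. As in \cite{SAK}, we describe small problems by lists such as $(1);(2|3);(3|2)$.

Server $J\in N$ has link capacity $C_J\ge0$ and broadcasts a function $Y_J\in\{0,1\}^{u_J}$ of $X(J)$. Every receiver observes $Y=(Y_J:J\in N)$. A server is \emph{active} if $C_J>0$, and \emph{unit links} means that $C_J=1$ for all $J\in N$.

The capacity region $\Cr(G,\Cv)$ consists of the tuples $\Rv$ for which there is a sequence of codes with $r\to\infty$, $t_j/r\to R_j$, $u_J\le rC_J$, and error probability tending to zero. This is the error criterion of \cite{LSAK}. Requiring exact recovery, as in \cite{SAK}, gives the \emph{zero-error} region. By Fano's inequality, such a sequence satisfies
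\begin{align}
&H(X_j)=rR_j+o(r),\qquad H(Y_J)\le rC_J,\nonumber\\
&H(X_j\mid Y,X(A_j))=o(r).\label{eq:fano}
\end{align}

Let $\Cr_U(G,\Cv)$ be the set of tuples in $\Cr(G,\Cv)$ that vanish outside $U\subseteq[n]$. For such a tuple we may fix the other messages at values that keep the error probability small, and we always treat them as constants. Thus $\Cr_U$ depends only on the induced subgraph $G|_U$.

We call $U$ a \emph{stopping set} of $G$ if
\begin{align}
A_j\cap U\neq\emptyset\quad\text{for every } j\in U.
\end{align}
The name is borrowed from iterative decoding. Repeatedly deleting vertices without in-neighbors leaves the largest stopping set. It consists of the vertices that lie on a directed cycle or can be reached from one.

\section{Sum-Rate Bounds}\label{sec:bounds}

The \emph{surplus} of $U$ is the amount by which its sum-capacity exceeds that of uncoded transmission:
\begin{align}
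\sigma(U,\Cv)=\max_{\Rv\in\Cr_U(G,\Cv)}\sum_{j\in U}R_j-\sum_{J:J\cap U\ne\emptyset}C_J .
\end{align}
We write $\sigma(U)$ or $\sigma_G(U)$ when $\Cv$ is fixed. If $U_1,U_2\subseteq U$ and $\Cv_1+\Cv_2\le\Cv$, then
\begin{align}
\sigma(U,\Cv)\ge\sigma(U_1,\Cv_1)+\sigma(U_2,\Cv_2).\label{eq:super}
\end{align}
To see this, run two codes on separate parts of the messages, and fill the remaining capacity of each server that meets $U$ with uncoded bits. In particular, $\sigma$ is nondecreasing in both arguments.

For $W\subseteq[n]$, let $\Cv^W$ be obtained from $\Cv$ by setting $C_J=0$ whenever $|J\cap W|\le1$. Our outer bound compares two surpluses without evaluating either. It is proved in Appendix~\ref{app:outer}.

\begin{theorem}\label{thm:outer}
Let $j\in U$ and $W=U\setminus\{j\}$. If $A_j\cap U=\emptyset$, then
\begin{align}
\sigma(U,\Cv)=\sigma(W,\Cv)=\sigma(W,\Cv^W).\label{eq:outer}
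\end{align}
\end{theorem}

The second equality does not involve $A_j$, so it holds without the hypothesis. Repeated use of the first shows that acyclic sets have surplus zero, which is the generalized maximal acyclic induced subgraph (MAIS) bound of \cite{SAK}.

\begin{example}
In the problem $(1);(2|3);(3|2)$, the bounds $R_j\le\sum_{J\ni j}C_J$ give $\sigma(\{2,3\})\le C_{\{2,3\}}+C_{\{1,2,3\}}$. Theorem~\ref{thm:outer} then gives
\begin{align*}
R_1+R_2+R_3\le\sum_{J\in N}C_J+C_{\{2,3\}}+C_{\{1,2,3\}}.
\end{align*}
This is the inequality that needed a separate proof in \cite{SAK}.
\end{example}

Stopping sets behave in the opposite way.

\begin{theorem}\label{thm:inner}
Let $U$ be a stopping set, $j\in U$, and $W=U\setminus\{j\}$. Then
\begin{align}
\sigma(U,\Cv)\ge\sigma(W,\Cv)+\min_{i\in W}\ \sum_{J:J\cap U=\{i,j\}}C_J .\label{eq:inner}
\end{align}
\end{theorem}

\begin{IEEEproof}
We use the \emph{star code} centered at $j$, a form of the tree code of \cite{OHL}. Take one bit $w_i$ of each message $i\in U$, and broadcast $w_i\oplus w_j$ for all $i\in W$. Every receiver in $U$ knows one of these message bits, so it recovers all of them. Thus $|U|-1$ transmissions deliver $|U|$ bits.

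Send $w_i\oplus w_j$ from the servers with $J\cap U=\{i,j\}$. This gives a surplus equal to the minimum in \eqref{eq:inner}. None of these servers is active in $\Cv^W$, and $\sigma(W,\Cv^W)=\sigma(W,\Cv)$. Now apply \eqref{eq:super}.
\end{IEEEproof}

With unit links, the increment in \eqref{eq:inner} is $2^{n-|U|}$. The next result shows that it cannot be improved. For $2\le c\le\ell$, a \emph{lasso} on $[\ell]$ consists of the cycle $1\to\cdots\to c\to1$ and the path $c\to c+1\to\cdots\to\ell$.

\begin{proposition}\label{prop:lasso}
With unit links, if $G|_{[\ell]}$ is a lasso, then
\begin{align}
\sigma([\ell])=2^{n-c}\,\frac{2^c-2}{c-1}-2^{n-\ell},\label{eq:lasso}
\end{align}
and this surplus is attained with zero error.
\end{proposition}

The proof is in Appendix~\ref{app:lasso}.

\section{Critical Edges}\label{sec:critical}

\subsection{Graphs with the Same Capacity Region}

The following is our main result.

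\begin{theorem}\label{thm:main}
Suppose that $C_J>0$ whenever $|J|=2$. For graphs $G$ and $G'$ on $[n]$, the following are equivalent.
\begin{enumerate}
\item $\Cr(G,\Cv)=\Cr(G',\Cv)$.
\item $G$ and $G'$ have the same stopping sets.
\item $\Cr(G,\Cv')=\Cr(G',\Cv')$ for every $\Cv'$.
\end{enumerate}
With unit links, these are also equivalent to equality of the zero-error regions.
\end{theorem}

\begin{IEEEproof}
The minimum in \eqref{eq:inner} is positive. Hence, by Theorems~\ref{thm:outer} and~\ref{thm:inner}, $U$ is a stopping set if and only if
\begin{align}
\sigma(U)>\sigma(U\setminus\{j\})\quad\text{for every } j\in U.
\end{align}
The capacity region determines $\sigma$, so 1) implies 2).

Assume 2), and take any code for $G$. We extend the degraded side information argument of \cite{AKs}. Receiver $j$ of $G'$ starts from its side information $X(A'_j)$ and repeatedly runs any decoder for $G$ whose inputs it has. When it can make no further progress, the messages it lacks form a stopping set of $G$, and hence of $G'$. This set is disjoint from $A'_j$, so it does not contain $j$. The receiver therefore obtains $X_j$ whenever all decoders for $G$ are correct. By symmetry, the same encoders work for both graphs, under either error criterion. This gives 3), which implies 1).

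Appendix~\ref{app:zero} shows that, with unit links, different stopping sets give different zero-error regions.
\end{IEEEproof}

Condition 2) can be tested in polynomial time. Indeed, $G$ has a stopping set that is not a stopping set of $G'$ exactly when some $j$ belongs to the largest stopping set of $G-A'_j$. Taking $G'$ to be $G$ with one edge deleted gives the following.

\begin{corollary}\label{cor:critical}
Suppose that $C_J>0$ whenever $|J|=2$. The edge $i\to j$ is critical if and only if, after the vertices in $A_j\setminus\{i\}$ are deleted, $j$ lies on a directed cycle or can be reached from one. This can be tested in linear time. With unit links, the same criterion holds for zero error.
\end{corollary}

\begin{example}
For $n=3$, the possible families of nonempty stopping sets are, up to relabeling,
\begin{gather*}
\emptyset,\quad \{123\},\quad \{23\},\quad \{23,123\},\\
\{13,23,123\},\quad \{12,13,23,123\}.
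\end{gather*}
They correspond, in order, to the six capacity regions computed in \cite[Table~II]{SAK}. In $(1|3);(2|3);(3|2)$, the edge $3\to1$ lies on no cycle and is critical. In $(1|3);(2|1,3);(3|2)$, the edge $1\to2$ lies on a cycle and is not critical.
\end{example}

Some hypothesis on $\Cv$ is necessary, since the edge $3\to1$ above is not critical in the centralized problem.

\subsection{Graphs with One Cycle}

A centralized problem whose only cycle has length two is solved by one XOR and uncoded transmission. With several servers, the remaining edges can carry an arbitrary entropy problem. Let $\Gb$ be the closure of the set of entropy vectors of $k$ finite random variables. It is a convex cone \cite{ZY}.

\begin{theorem}\label{thm:onecycle}
For every $k$, one can construct a graph $G_k$ whose only directed cycle has length two, and integer linear maps $\Rv(g)$ and $\Cv(g)$ that activate only two-message servers, with the following property. If $0\le g(S)\le g([k])$ for all nonempty $S\subseteq[k]$, then
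\begin{align*}
\Rv(g)\in\Cr(G_k,\Cv(g))\iff g\in\Gb .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:onecycle}. The idea of representing $\Gb$ by a coding problem is due to Chan and Grant \cite{CG}, who used general networks. Yashfe \cite[Theorem~1]{Yashfe} proved that no algorithm decides, given $k$ and an integer vector $g$, whether $g\in\Gb$. Achievability is therefore undecidable for graphs with one cycle, when the link capacities are part of the input.

\section{Coding Across Components}\label{sec:components}

Let $V_1,\ldots,V_k$ be the strongly connected components of $G$. In \emph{separate coding}, every server divides its capacity among the components, and each component uses an optimal distributed code. The resulting region $\Sr(G,\Cv)$ is the closure of
\begin{align}
\bigcup_{\Cv^{(1)}+\cdots+\Cv^{(k)}\le\Cv}\ \sum_{i=1}^k\Cr_{V_i}(G,\Cv^{(i)}).
\end{align}
Like $\Cr$, it is convex, and it is homogeneous and superadditive in $\Cv$. The \emph{loss} $\gamma(G,\Cv)$ is the least $\lambda\ge1$ with $\Cr(G,\Cv)\subseteq\lambda\Sr(G,\Cv)$.

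\subsection{When Separate Coding Is Optimal}

\begin{theorem}\label{thm:laminar}
For any fixed $\Cv$, the following are equivalent.
\begin{enumerate}
\item Any two active servers store nested or disjoint sets.
\item $\Cr(G,\Cv)=\Sr(G,\Cv)$ for every graph $G$.
\item In every graph, every critical edge lies on a directed cycle.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:laminar} shows that 1) implies 2). Since $\Sr$ does not depend on edges between components, 2) implies 3).

If 1) fails, then after relabeling there are active servers $J,J'$ with $J\cap[3]=\{1,2\}$ and $J'\cap[3]=\{1,3\}$. Let $G|_{[3]}$ be $(1|3);(2|3);(3|2)$, and let all other vertices be isolated. Theorem~\ref{thm:inner} gives $\sigma([3])>\sigma(\{2,3\})$. After the edge $3\to1$ is deleted, Theorem~\ref{thm:outer} gives equality. So 3) fails.
\end{IEEEproof}

\subsection{The Largest Loss}

The tree codes of \cite{OHL} can already save transmissions by coding across components. We now find the order of the largest possible gain.

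\begin{theorem}\label{thm:sqrt}
Every problem with $n$ messages and $m\ge1$ active servers satisfies
\begin{align}
\gamma(G,\Cv)\le\min\{2\sqrt n,\,m\}.
\end{align}
For every $n\ge4$, there are link capacities and a disjoint union of cliques on $[n]$ with $\gamma(G,\Cv)\ge\lfloor\sqrt n\rfloor/e$.
\end{theorem}

\begin{IEEEproof}
Let $\Rv\in\Cr(G,\Cv)$. Fewer than $\sqrt n$ components have more than $\sqrt n$ vertices, and the restriction of $\Rv$ to each of them lies in $\Sr$. Divide the other vertices into at most $\sqrt n$ sets, each with at most one vertex from each component. These sets are acyclic. On each of them, the MAIS bound and the max-flow min-cut theorem show that the restriction of $\Rv$ is achieved by uncoded transmission. So $\Rv$ is a sum of at most $2\sqrt n$ points of $\Sr$.

For the second bound, assign each message of positive rate to a server of largest capacity among those that store it. Let $T_J$ be the set assigned to $J$. Every server meeting $T_J$ has capacity at most $C_J$. Hence server $J$ alone, with capacity $mC_J$, achieves the restriction of $\Rv$ to $T_J$. By Theorem~\ref{thm:laminar}, it can do so by separate coding. Summing over $J$ gives $\Rv\in\Sr(G,m\Cv)$.

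For the lower bound, take $k$ disjoint cliques of size $s\ge2$, with messages $(i,a)\in[k]\times[s]$. For each $\xi\in[s]^k$, give capacity $1$ to the server that stores $\{(i,\xi_i):i\in[k]\}$. No server stores two messages of one clique, so separate coding has sum rate at most $s^k$.

Write $\xi_{-i}$ for $\xi$ without coordinate $i$. Represent message $(i,a)$ by a binary array $x_{i,a}(\xi_{-i})$ whose sum along every axis-parallel line is zero. Such an array carries $(s-1)^{k-1}$ bits. Server $\xi$ sends
\begin{align}
y(\xi)=\sum_{l=1}^k x_{l,\xi_l}(\xi_{-l})\pmod 2 .
\end{align}
When we sum over $\xi_i$, each term with $l\ne i$ is summed along a line and vanishes. Therefore
\begin{align}
\sum_{\xi_i=1}^s y(\xi)=\sum_{a=1}^s x_{i,a}(\xi_{-i})\pmod 2,
\end{align}
and every receiver in clique $i$ decodes. The sum rate is $ks(s-1)^{k-1}$, so $\gamma\ge k(1-1/s)^{k-1}$. Take $k=s=\lfloor\sqrt n\rfloor$ and add isolated vertices.
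\end{IEEEproof}

Each message in this construction is stored on $s^{k-1}$ servers. For $s\gg k$, all $k$ unrelated problems are thus served at nearly the rate that one of them could achieve with the servers to itself. The array structure resembles that of coded caching \cite{MN} and of the locally decodable codes in \cite{SJ}.

\subsection{Disjoint Cliques and Locally Decodable Codes}

The construction above uses exponentially many servers. A duality gives much smaller examples. Let $G$ be a disjoint union of cliques $V_1,\ldots,V_k$, and let every message in $V_i$ consist of $\tau_i$ symbols of a finite field $\F$. A \emph{linear index code} has $\F$-linear encoders and exact recovery.

A \emph{linear storage code} maps files $w_i\in\F^{\tau_i}$, $i\in[k]$, linearly to blocks $z_J\in\F^{u_J}$, so that $(z_J:J\ni j)$ determines $w_i$ for every $j\in V_i$. This is a multilevel diversity coding problem \cite{Yeung}. Each block may depend on all the files.

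\begin{theorem}\label{thm:dual}
In this setting, a linear storage code yields a linear index code with the same lengths $(\tau_i)$ and $(u_J)$. Conversely, a linear index code yields a linear storage code with all lengths multiplied by a common factor.
\end{theorem}

\begin{IEEEproof}
Write the storage code as $z=\sum_l M_lw_l$. For $j\in V_i$, recovery is given by a matrix $L_j$ that vanishes on the blocks $J\not\ni j$ and satisfies
\begin{align}
L_j^{\mathsf T}M_i=I,\qquad L_j^{\mathsf T}M_l=0\quad(l\neq i).
\end{align}
The servers can therefore send $y=\sum_jL_jx_j$. Then $M_i^{\mathsf T}y=\sum_{j\in V_i}x_j$, from which clique $i$ decodes.

Conversely, let $y=\sum_jL_jx_j$ be a linear index code. Let $E_i$ be the sum of the column spaces of $L_j$, $j\notin V_i$. Decodability at $j\in V_i$ says that $L_j$ is injective modulo $E_i$. Equivalently, $L_j^{\mathsf T}$ maps $E_i^\perp$ onto $\F^{\tau_i}$. Hence $\prod_{j\in V_i}\det(L_j^{\mathsf T}M_i)$ is a nonzero polynomial on the matrices $M_i$ with $\tau_i$ columns in $E_i^\perp$. Over a large enough extension field, we can choose each $M_i$ so that it does not vanish. Put $z=\sum_lM_lw_l$. Then $L_j^{\mathsf T}z=L_j^{\mathsf T}M_iw_i$ determines $w_i$ and reads only the blocks $J\ni j$. Expanding the symbols over $\F$ multiplies all lengths by the degree of the extension.
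\end{IEEEproof}

A code with $m$ blocks of equal length is a \emph{perfectly smooth $q$-query code} if each file can be recovered exactly from a random set of $q$ blocks that contains each block with probability $q/m$. This is the form of locally decodable code used for private information retrieval \cite{KT,SJ}.

Similarly, call a placement of cliques on $m$ unit-capacity servers \emph{$q$-smooth} if every message is on $q$ servers and, for some distribution on each clique, each server stores the random message with probability $q/m$. Servers with identical contents are merged by adding their capacities.

\begin{corollary}\label{cor:ldc}
Some $q$-smooth placement of $k$ cliques on $m$ servers has a linear index code of symmetric rate $R$ if and only if there is a linear perfectly smooth $q$-query code with $k$ files, $m$ blocks, and ratio $R$ of file length to block length. Such a placement has $\gamma\ge kR/q$.
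\end{corollary}

\begin{IEEEproof}
Identify the messages of $V_i$ with the query sets for file $i$, and apply Theorem~\ref{thm:dual}. A symmetric rate $R'$ achieved by separate coding satisfies $R'\le\sum_{J\ni j}C^{(i)}_J$ for all $j\in V_i$. Averaging over $j$ and summing over $i$ gives $kR'\le q$.
\end{IEEEproof}

\begin{example}
For a Reed--Muller code, let $p$ be prime and index the servers by $\xi\in\F_p^D$. Store $f(\xi)$, where $f$ is a homogeneous polynomial of degree $p-1$. These polynomials form a space of dimension $k=\binom{p+D-2}{D-1}$. Choose $k$ vectors $v_i$ at which the evaluations are linearly independent, and let $w_i=f(v_i)$. Then
\begin{align*}
w_i=-\sum_{a\in\F_p}f(\xi+av_i),
\end{align*}
so every line in direction $v_i$ is a query set. Here $q=p$, $R=1$, $m=p^D$, and $n=kp^{D-1}$. Given $\epsilon>0$, fix a large $D$. For all large $p$,
\begin{align*}
\gamma\ge k/p\ge\max\{n^{1/2-\epsilon},\,m^{1-\epsilon}\}.
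\end{align*}
Thus scalar linear codes approach both exponents in Theorem~\ref{thm:sqrt} at once.
\end{example}

\begin{example}
For two copies of each message, we use the retrieval scheme of Dvir and Gopi \cite{DG}. By Grolmusz \cite{Grolmusz} (see also \cite{DG}), there are $k=\exp(\Omega(\log^2D/\log\log D))$ pairs $\alpha_i,\beta_i\in\mathbb Z_6^D$ such that $c_{il}=\langle\alpha_i,\beta_l\rangle$ is $0$ for $i=l$ and lies in $\{1,3,4\}$ otherwise. Take two sets of servers, each indexed by $\xi\in\mathbb Z_2^D$, and store
\begin{align*}
z(\xi)=\sum_{l=1}^k w_l(-1)^{\langle\xi,\beta_l\rangle}(1,\beta_l)\in\F_3^{D+1}.
\end{align*}
Read $z(\xi)$ from the first set and $z(\xi+\alpha_i)$ from the second. Take the inner product of their sum with $(1,-\alpha_i)$. The coefficient of $w_l$ is $\pm(1+(-1)^{c_{il}})(1-c_{il})$, which is nonzero in $\F_3$ exactly when $l=i$. Hence $q=2$ and $\gamma\ge k/(2D+2)$. Since $n=k2^D$, we have $\log n=O(D)$, so the loss grows faster than every power of $\log n$.
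\end{example}

\section{Conclusion}\label{sec:conclusion}

When all two-message servers are active, the capacity region and the family of stopping sets determine each other, and this identifies every critical edge. The centralized reductions hold for all graphs exactly when the active servers are pairwise nested or disjoint. In the worst case, separate coding of the components loses a factor $\Theta(\sqrt n)$.

Our criterion does not cover general link capacities, which include the centralized problem, and our duality concerns only linear codes. It would be interesting to know whether nonlinear codes on disjoint cliques, with a bounded number of copies of each message, can gain substantially more than locally decodable codes allow.

\appendices

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}

We use the following combination of standard coding arguments \cite{EK}. Fix an order on the servers, and let $Y_{<J}$ denote the outputs that precede $Y_J$.

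\begin{lemma}\label{lem:coding}
Let $Z,X_1,\ldots,X_n$ be finite random variables, with the $X_j$ conditionally independent given $Z$. Let each $Y_J$ be a function of $(X(J),Z)$ with $H(Y_J\mid Y_{<J},Z)\le rC_J$. Then the rates
\begin{align*}
R_j=\tfrac1r I(X_j;Y\mid X(A_j),Z),\quad j\in[n],
\end{align*}
form a point of $\Cr(G,\Cv)$.
\end{lemma}

\begin{IEEEproof}
Draw an i.i.d.\ sequence $Z^L$. For each value of each message $j$, independently draw a codeword $X_j^L$ symbol by symbol from $p(x_j|z)$. Server $J$ computes $Y_J^L$ from $Z^L$ and the codewords of its messages. Averaged over the codebooks, $Z^L$, the selected codewords, and the outputs are i.i.d.\ with the given joint law.

Each active server sends a random bin index of $Y_J^L$ with $\lceil(1+\delta)LrC_J\rceil$ bits. By the Slepian--Wolf theorem, every receiver recovers these sequences in order with high probability. The output of an inactive server is determined by the earlier ones and $Z^L$. By the packing lemma, receiver $j$ then decodes at any rate per symbol below
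\begin{align*}
I(X_j;Y,X(A_j)\mid Z)=I(X_j;Y\mid X(A_j),Z).
\end{align*}
Fix a good realization of $Z^L$, the codebooks, and the bins. Let $L\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

By monotonicity, it suffices to prove $\sigma(U,\Cv)\le\sigma(W,\Cv^W)$. Take codes for a tuple $\Rv\in\Cr_U(G,\Cv)$ that attains $\sigma(U,\Cv)$. Put
\begin{align*}
Z=\big(X_j,\ (Y_J:|J\cap W|\le1)\big).
\end{align*}
Let $Y'_J=Y_J$ if $|J\cap W|\ge2$, and let $Y'_J$ be constant otherwise.

Given $X_j$, each output in $Z$ depends on at most one message of $W$. Hence the messages $X_i$, $i\in W$, are conditionally independent given $Z$. Apply Lemma~\ref{lem:coding} to these messages and to $Y'$, with
\begin{align*}
C'_J=\tfrac1rH(Y'_J\mid Y'_{<J},Z)\le C^W_J .
\end{align*}
The pair $(Y',Z)$ is equivalent to $(Y,X_j)$. So, by \eqref{eq:fano}, message $i\in W$ gets rate $H(X_i\mid Z)/r-o(1)$. Also, $r\sum_JC'_J=H(Y'\mid Z)$. Therefore
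\begin{align*}
r\sigma(W,\Cv^W)&\ge r\sigma(W,\Cv')\\
&\ge H(X(W)\mid Z)-H(Y'\mid Z)-o(r)\\
&=H(X(W)\mid Y,X_j)-o(r)\\
&=H(X(U)\mid Y)-o(r)\\
&\ge r\sigma(U,\Cv)-o(r).
\end{align*}
The fourth line uses $H(X_j\mid Y)=o(r)$, which holds because $A_j\cap U=\emptyset$. The last line uses $H(X(U)\mid Y)=H(X(U))-H(Y)$. Divide by $r$ and let $r\to\infty$.

\section{Proof of Proposition \ref{prop:lasso}}\label{app:lasso}

Let $D_i$ be the number of servers with $|J\cap[i]|\ge2$. Then $D_c=2^{n-c}(2^c-1-c)$ and $D_i-D_{i-1}=(i-1)2^{n-i}$. The right side of \eqref{eq:lasso} equals
\begin{align}
\frac{D_c}{c-1}+\sum_{i=c+1}^{\ell}\frac{D_i-D_{i-1}}{i-1}.\label{eq:abel}
\end{align}

For achievability, let each server counted by $D_c$ divide its capacity equally among the pairs in $J\cap[c]$. By symmetry, each pair receives $2D_c/(c(c-1))$. This supports the $c$ star codes on $[c]$, each at rate $D_c/(c(c-1))$. For each $i>c$, use the servers with $J\cap[i]=\{v,i\}$, $v<i$, for the star code on $[i]$ centered at $i$, at rate $2^{n-i}$. These groups of servers are disjoint. The other servers that meet $[\ell]$ send uncoded bits. The surplus is \eqref{eq:abel}, with zero error.

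For the converse, take codes that attain $\sigma([\ell])$. For $c\le i\le\ell$, put
\begin{align*}
T_i=(X_{i+1},\ldots,X_\ell),\qquad h_i=H(X_i\mid Y,T_i).
\end{align*}
Let $Z_i$ consist of $T_i$ and the outputs with $|J\cap[i]|\le1$. Given $Z_i$, the messages in $[i]$ are independent, so
\begin{align}
\sum_{v=1}^iH(X_v\mid Y,T_i)&\le H(X([i])\mid Z_i)\nonumber\\
&\le H(X([i])\mid Y,T_i)+rD_i.\label{eq:tc}
\end{align}
By \eqref{eq:fano}, $(Y,X_v)$ determines every message reachable from $v$, up to entropy $o(r)$. The chain rule then gives
\begin{align*}
H(X_v\mid Y,T_i)&\ge\sum_{l=\max\{v,c\}}^ih_l-o(r),\\
H(X([i])\mid Y,T_i)&=\sum_{l=c}^ih_l+o(r).
\end{align*}
Substituting in \eqref{eq:tc} yields $\sum_{l=c}^i(l-1)h_l\le rD_i+o(r)$. Multiply this inequality by $\frac1{i-1}-\frac1i$ for $i<\ell$ and by $\frac1{\ell-1}$ for $i=\ell$, and add. It follows that $\frac1r\sum_lh_l$ is at most \eqref{eq:abel} plus $o(1)$. Finally,
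\begin{align*}
r\sigma([\ell])\le H(X([\ell])\mid Y)+o(r)=\sum_{l=c}^\ell h_l+o(r).
\end{align*}

\section{Proof of Theorem \ref{thm:main} for Zero Error}\label{app:zero}

Assume unit links. Let $U$ be an inclusion-minimal set that is a stopping set of exactly one of the graphs, say $G$. Choose $j\in U$ with $A'_j\cap U=\emptyset$. No subset of $U$ containing $j$ is a stopping set of $G'$. By minimality, no proper subset of $U$ containing $j$ is a stopping set of $G$.

We claim that $G|_U$ has the same stopping sets as a lasso. All in-neighbors below are taken in $G|_U$. Start at $v_1=j$ and choose successive in-neighbors $v_2,\ldots,v_\ell$, until the next choice would repeat a vertex. These vertices form a stopping set, so they exhaust $U$. For each $i<\ell$, two facts follow.
\begin{itemize}
\item The set $\{v_1,\ldots,v_i\}$ is not a stopping set. So $v_i$ has no in-neighbor of smaller index.
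\item The set $U\setminus\{v_{i+1}\}$ is not a stopping set. So $v_{i+1}$ is the only in-neighbor of $v_i$, or the only in-neighbor of $v_\ell$.
\end{itemize}
By the first fact, every nonempty stopping subset of $U$ contains $v_\ell$. By the second, it contains $v_{i+1}$ whenever it contains $v_i$. Hence these subsets are exactly $\{v_i,\ldots,v_\ell\}$, $i\le b$, where $v_b$ is the in-neighbor of $v_\ell$ of largest index. They are the nonempty stopping sets of a lasso with cycle $\{v_b,\ldots,v_\ell\}$, as claimed.

Graphs with the same stopping sets admit the same encoders. By Proposition~\ref{prop:lasso}, $\sigma_G(U)$ is therefore attained with zero error. Put $W=U\setminus\{j\}$. By minimality, $G|_W$ and $G'|_W$ have the same stopping sets. Theorems~\ref{thm:outer} and~\ref{thm:inner} now give
\begin{align*}
\sigma_G(U)>\sigma_G(W)=\sigma_{G'}(W)=\sigma_{G'}(U).
\end{align*}
So some tuple in the zero-error region of $G$ is not achievable for $G'$, even with vanishing error.

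\section{Proof of Theorem \ref{thm:onecycle}}\label{app:onecycle}

Put $\rho=g([k])$. The messages are listed below, where $S$ ranges over the nonempty subsets of $[k]$ and $v_i$ stands for $v_{i,\{i\}}$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Message & Rate & Side information\\
\hline
$0$ & $\rho$ & $0'$\\
$0'$ & $\rho$ & $0$\\
$a_S$ & $g(S)$ & $0$\\
$b_S$ & $\rho-g(S)$ & $0$\\
$v_{i,S}$, $i\in S$ & $g(\{i\})$ & $a_S$\\
$d_S$ & $\rho$ & $b_S$ and $v_i$, $i\in S$\\
\hline
\end{tabular}
\end{center}
The only cycle is $0\to0'\to0$. Form a tree rooted at $0$ from the following paths, each starting at $0$:
\begin{itemize}
\item a single edge to each $a_S$ and to each $b_S$;
\item for each $i$, a path through all the $v_{i,S}$ that ends at $v_i$;
\item a path through all the $d_S$ that ends at $0'$.
\end{itemize}
Each tree edge is a server that stores its two endpoints. Its capacity is the rate of the endpoint farther from the root. All other servers are inactive, so $\sum_jR_j-\sum_JC_J=\rho$.

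Suppose that $\Rv(g)$ is achievable. Pass to a subsequence on which $h(B)=\lim H(X(B)\mid Y)/r$ exists for all sets $B$ of messages. Say that $B$ \emph{determines} $j$ if $h(B\cup\{j\})=h(B)$. This relation is transitive, and $A_j$ determines $j$ by \eqref{eq:fano}. Thus $0$ determines all messages, and $h(\{0\})\ge\sum_jR_j-\sum_JC_J=\rho$.

Let $j\ne0$ and let $j'$ be a descendant of $j$ in the tree. Given $X_j$, every output depends only on descendants of $j$ or only on other messages. So $X_{j'}$ and $X_0$ are independent given $(Y,X_j)$, and
\begin{align*}
H(X_{j'}\mid Y,X_j)=H(X_{j'}\mid Y,X_j,X_0)=o(r).
\end{align*}
Hence $j$ determines $j'$.

Put $B_S=\{v_i:i\in S\}$. The message $a_S$ determines each $v_{i,S}$ and hence each $v_i$, $i\in S$. So $h(B_S)\le g(S)$. The set $B_S\cup\{b_S\}$ determines $d_S$, then $0'$, and then $0$. So $h(B_S)\ge\rho-(\rho-g(S))=g(S)$. Thus $g$ is a limit of scaled conditional entropy vectors of $X_{v_1},\ldots,X_{v_k}$. These lie in the closed convex cone $\Gb$.

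Conversely, let $g\in\Gb$. As in \cite{CY}, approximate $g$ by the entropy vectors of rational distributions and take their type classes. This gives sets $\mathcal T$ of $k$-tuples, with $r\to\infty$, whose projection on each $S$ has size $2^{rg(S)+o(r)}$ and fibers of equal size.

Let $X_0$ be uniform on $\mathcal T$. For each $j\neq0$, define a binary label $\phi_j(X_0)$ of length $rR_j+o(r)$. For $a_S$ it is the projection of $X_0$ on $S$, and for $b_S$ it is the position of $X_0$ in the corresponding fiber. For $v_{i,S}$ it is coordinate $i$. For $d_S$ and $0'$ it is $X_0$ itself. The label is the same along each of the paths.

Let the $X_j$, $j\ne0$, be independent uniform strings of the same lengths as their labels, independent of $X_0$. The server above $j$ sends $X_j\oplus\phi_j(X_0)$ if the parent of $j$ is $0$, and the XOR of its two messages otherwise. Every receiver can then compute $X_j\oplus\phi_j(X_0)$ for all $j\ne0$, so knowing $X_j$ is equivalent to knowing its label. Counting $X_0$ as its own label, the labels of $A_j$ determine the label of $j$. Hence all receivers decode.

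Finally, truncate each $Y_J$ to at most $rC_J$ bits. This removes $o(r)$ bits, so $I(X_j;Y\mid X(A_j))=rR_j+o(r)$. Lemma~\ref{lem:coding} gives $\Rv(g)\in\Cr(G_k,\Cv(g))$.

\section{Proof of Theorem \ref{thm:laminar}}\label{app:laminar}

We use the conditional form of the strong functional representation lemma of Li and El Gamal \cite{LE}. For finite random variables $A,B,Q$ with $I=I(A;B\mid Q)$, one can write $B=\psi(A,Q,Z)$, where $Z$ is finite and independent of $(A,Q)$, and
\begin{align}
H(B\mid Q,Z)\le I+\log(I+1)+4.\label{eq:sfrl}
\end{align}

We show that $\Cr_U(G,\Cv)\subseteq\Sr(G,\Cv)$ for every $\Cv$ satisfying 1) and every union $U$ of components. The proof is by induction on the number of components in $U$, and the case of one component is immediate. Choose a component $V\subseteq U$ that receives no edge from $U\setminus V$, and take codes for $\Rv\in\Cr_U(G,\Cv)$.

Order the active servers by size. Let $Q_J$ be the tuple of outputs of the active servers strictly contained in $J$. For active $J$, set
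\begin{align*}
I_J&=I(X(J\cap V);Y_J\mid Q_J),\\
rC'_J&=I_J+\log(I_J+1)+4,\\
rC''_J&=H(Y_J\mid Q_J,X(J\cap V)),
\end{align*}
and set $C'_J=C''_J=0$ otherwise. Since $I_J+rC''_J=H(Y_J\mid Q_J)\le rC_J$, we have $\Cv'+\Cv''\le(1+o(1))\Cv$.

Lemma~\ref{lem:coding} with $Z=X(V)$ shows that the rates of $U\setminus V$ are achievable with $\Cv''$, up to $o(1)$. By induction, they are achievable by separate coding.

For $V$, we simulate the outputs without the other messages. Every active server preceding $J$ is contained in $J$ or disjoint from it. Now $(Y_J,Q_J,X(J\cap V))$ is a function of $X(J)$, while the other preceding outputs and $X(V\setminus J)$ are functions of the messages outside $J$. Hence
\begin{align}
p(y\mid x(V))=\prod_{J\text{ active}}p(y_J\mid q_J,x(J\cap V)).\label{eq:factor}
\end{align}
Apply the representation lemma to $(X(J\cap V),Y_J,Q_J)$ to obtain $\psi_J$ and $Z_J$. Take the $Z_J$ independent of each other and of $X(V)$, and let $Z$ be their tuple. Define recursively
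\begin{align*}
\tilde Y_J=\psi_J(X(J\cap V),\tilde Q_J,Z_J),
\end{align*}
where $\tilde Q_J$ consists of the $\tilde Y_{J'}$ with $J'\subsetneq J$ active. Then $\tilde Y_J$ is a function of $(X(J\cap V),Z)$.

By \eqref{eq:factor}, $(X(V),\tilde Y)$ has the same law as $(X(V),Y)$. By \eqref{eq:sfrl}, $H(\tilde Y_J\mid\tilde Y_{<J},Z)\le rC'_J$. For $j\in V$ we have $A_j\cap U\subseteq V$, so \eqref{eq:fano} gives
\begin{align*}
I(X_j;\tilde Y\mid X(A_j\cap V),Z)=rR_j+o(r).
\end{align*}
By Lemma~\ref{lem:coding}, the rates of $V$ are achievable with $\Cv'$, up to $o(1)$. Combine the two parts, rescale by $1+o(1)$, and let $r\to\infty$. This gives $\Rv\in\Sr(G,\Cv)$.

\end{document}
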